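# Hierarchical Interaction Models of Order Two With C¹ Modules Do Not Contain All Analytic Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—For hierarchical interaction models with modules of $d^*$ variables and smoothness $p$, regression estimates attain the rate that is optimal for $d$-variate functions of smoothness $pd/d^*$. This leaves open whether the models contain every sufficiently smooth function. We show that they do not if $d^*=2<d$ and the modules are continuously differentiable. Every analytic function of three variables that is a finite superposition of $C^1$ functions of two variables satisfies an algebraic partial differential equation. Hence an explicit entire function has no such representation on any open set, whatever the level and the number of modules. This proves Kolmogorov's conjecture on the $C^1$ form of Hilbert's thirteenth problem. As a consequence, estimates confined to models of order two of bounded size, with uniformly bounded weights, modules and gradients and with equicontinuous gradients, are inconsistent for this function whenever the support of the design has an interior point.**

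***Index Terms*—Curse of dimensionality, functional equations, hierarchical interaction models, Hilbert's thirteenth problem, nonparametric regression, superpositions.**

## I. Introduction

Let $(X,Y)$ be an $\mathbb R^d\times\mathbb R$-valued random vector with square integrable $Y$. We wish to recover $m(x)=\mathbf E\{Y|X=x\}$ from $n$ independent copies of $(X,Y)$, and we judge an estimate $m_n$ by
$$\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx).$$
If all that is known about $m$ is that it has smoothness $p$, the best possible rate is $n^{-2p/(2p+d)}$ (Stone [15]).

Kohler and Krzyżak [9], motivated by modular technical systems, assumed that $m$ is computed by finitely many modules with at most $d^*$ inputs each. Up to logarithmic factors they obtained the rate $n^{-2p/(2p+d^*)}$, with splines for integer $p$, and with neural networks for $p\le1$ and Lipschitz outer modules. Bauer and Kohler [2], Schmidt-Hieber [14] and Kohler and Langer [10] developed this into a standard explanation of the success of deep networks.

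How much is being assumed here? The new rate equals Stone's rate for smoothness $pd/d^*$. So no comparison of rates or entropies rules out that every sufficiently smooth function is a hierarchical interaction model. For continuous modules this is actually true: by the work of Arnold [1] and Kolmogorov [11] on Hilbert's thirteenth problem [7], every continuous function on a cube is a superposition of continuous functions of two variables.

Three kinds of negative results are classical.

- Vitushkin [16] found functions of smoothness $p'$ that are not superpositions of modules of smoothness $p\ge1$, provided that $p'/d<p/d^*$. This says nothing about smoother functions.
- Hilbert [7] and Ostrowski [13] counted Taylor coefficients; see Filom *et al.* [5] for a recent treatment. This leads to algebraic differential equations, but the number of derivatives required of the modules grows with the size of the model.
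- Vitushkin [17] and Vitushkin and Henkin [19] found analytic functions that are not *linear* superpositions with prescribed coefficients and prescribed $C^1$ inner functions. In a hierarchical model all modules may depend on $m$.

Kolmogorov conjectured that some analytic function of three variables is not a superposition of continuously differentiable functions of two variables (see [18], [19]). To our knowledge no proof has been published. We prove the conjecture here.

The proof removes the modules one at a time by differentiating along their level curves. Each differentiation produces a functional equation whose unknowns are only continuous. Our main tool, Theorem 2, replaces a continuous solution of such an equation by a $C^1$ solution, so that we can differentiate again. We make no claim about orders $d^*\ge3$ or about modules that are only Lipschitz continuous.

### A. Notation

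Open sets are nonempty unless the context requires otherwise. To *shrink* an open set means to replace it by a suitable open subset. We write $V\Subset U$ if $\bar V$ is a compact subset of $U$. A property holds for *generic* $t$ if it holds on a countable intersection of dense open sets. The vector of partial derivatives $\partial^\alpha m$ with $|\alpha|\le k$ is denoted by $J^km$.

Section II recalls the models. Section III states the main result, and Section IV the result on functional equations. Section V and the Appendix contain the proofs.

## II. Hierarchical Interaction Models

We use the larger of the two classes introduced in [9].

*Definition 1:* A *generalized hierarchical interaction model of order $d^*$ and level* $0$ is a function $f(a_1^Tx,\dots,a_{d^*}^Tx)$ with weights $a_i\in\mathbb R^d$. A model of level $l+1$ is a finite sum of functions $g(f_1(x),\dots,f_{d^*}(x))$, where the $f_i$ are models of level $l$. The functions of $d^*$ variables used in this recursion are the *modules*. If all of them are continuously differentiable, we speak of a *$C^1$ model*.

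*Remark 1:* Sums and linear forms can be built from linear functions of two variables. Hence the $C^1$ models of order two are exactly the finite superpositions of $C^1$ functions of two variables. They include all models of order one or two that are $(p,C)$-smooth in the sense of [9] with $p>1$.

## III. Smooth Functions in Models of Order Two

*Theorem 1:* Let $U\subseteq\mathbb R^3$ be open, and let $m\in C^\infty(U)$ coincide on $U$ with a $C^1$ model of order two and any level. Then there are $k\in\mathbb N$ and a nonzero real polynomial $P$ such that
$$P(J^km)=0$$
on an open subset of $U$. If $m$ is analytic and $U$ is connected, the equation holds on $U$.

*Corollary 1:* Let $d\ge3$. The entire function
$$m_0(x)=\sum_{k=1}^\infty2^{-k}\cos\left(e^{-k}x^{(1)}+e^{-k^2}x^{(2)}+e^{-k^3}x^{(3)}\right)$$
does not coincide with a $C^1$ model of order two on any open subset of $\mathbb R^d$.

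All partial derivatives of $m_0$ are bounded by one. It is therefore an easy function from the point of view of smoothness. Nevertheless the following holds.

*Corollary 2:* Let $d\ge3$, and assume that the support of $X$ has an interior point. Let $\mathcal H$ be a set of $C^1$ models of order two whose levels, numbers of summands and weights are bounded. Assume that on every compact set the modules and their gradients are uniformly bounded and the gradients are equicontinuous. Then
$$\inf_{h\in\mathcal H}\int|h(x)-m_0(x)|^2\,\mathbf P_X(dx)>0.$$
In particular, no estimate with values in $\mathcal H$ is consistent for $m_0$.

*Remark 2:* Corollary 2 applies when the modules lie in a fixed Hölder ball of any exponent $p>1$. It gives no numerical value for the bias. It does not concern estimates whose size or smoothness bounds grow with $n$.

## IV. Functional Equations With Continuous Solutions

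Let $\Omega\subseteq\mathbb R^d$ be open, where $d\in\{2,3\}$. Let $u_1,\dots,u_L:\Omega\to\mathbb R^{d-1}$ be $C^1$ submersions such that $\ker Du_b(x)\ne\ker Du_c(x)$ for all $x$ and $b\ne c$. Let $M(x,\zeta_1,\dots,\zeta_L)$ be a real polynomial in the blocks $\zeta_c\in\mathbb R^{r_c}$ that is affine in each block and has $C^1$ coefficients. Let $G$ be an open subset of $\Omega\times\prod_c\mathbb R^{r_c}$.

A *solution* on $U\subseteq\Omega$ consists of continuous maps $q_c:u_c(U)\to\mathbb R^{r_c}$ such that, for all $x\in U$,
$$M\big(x,q_1(u_1(x)),\dots,q_L(u_L(x))\big)=0\tag{1}$$
and the argument of $M$ lies in $G$.

*Theorem 2:* If there is a solution on some open set, then there is a continuously differentiable solution on some open set.

*Remark 3:* The given solution need not be differentiable anywhere. In
$$q_1(x,y)+q_2(y,z)+q_3(z,x)=m(x,y,z)$$
any continuous function of $y$ can be moved from $q_1$ to $q_2$. Much of the proof consists of finding all such freedom in the nonlinear equation (1) and using it to remove the roughness.

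Integrating a functional equation to gain regularity is a classical device (Járai [8]). Linear equations of this type with analytic data were studied by Christ [4]. We also use deflation of singular systems (Leykin *et al.* [12]) and an analogue of the classical bound on the rank of a web (Blaschke and Bol [3]).

## V. Proofs

### A. Proofs of Theorem 1 and the Corollaries

*Proof of Theorem 1:* By Remark 1 there is a list of functions that starts with the coordinates and continues with $z_j=g_j\circ u_j$ for $j=1,\dots,L$. Here $g_j$ is $C^1$, $u_j$ is a pair of earlier members of the list, and $z_L=m$.

Shrink $U$ so that each $u_j$ has constant rank. If this rank is below two, then $z_j$ is locally constant or a $C^1$ function of one earlier member with nonvanishing gradient. Using coordinates, we can then replace $u_j$ by a pair of rank two. After shrinking again, any two of the $u_j$ have either the same level curves or everywhere different kernels.

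Let $\mathcal A_0=\mathbb R$, and let $\mathcal A_j$ be the ring generated by the continuous functions of $u_1$, those of $u_2$, and so on up to $u_j$. By the chain rule the entries of $Du_j$ belong to $\mathcal A_{j-1}$. Consider the following statement.

$(H_j)$ On some open set, $P(x,J^km(x))=0$ for some $k$ and some polynomial $P$ with coefficients in $\mathcal A_j$, one of which vanishes nowhere.

The relation $m-g_L(u_L)=0$ gives $(H_L)$, and $(H_0)$ is the assertion. Suppose that $(H_j)$ holds and $(H_{j-1})$ fails. Then the level curves of $u_j$ differ from all earlier ones. Write
$$P=\sum_{i=1}^r\theta_i(u_j)P_i,$$
where the $P_i$ have coefficients in $\mathcal A_{j-1}$. Take $r$ minimal over all relations as in $(H_j)$.

Expand each coefficient of each $P_i$ as a sum of products, with one factor for each distinct family of level curves. Regard all these factors and the $\theta_i$ as unknowns. The relation then has the form (1), and the nonvanishing of a coefficient of $P$ is an open condition. By Theorem 2 we may assume that all the unknowns are $C^1$.

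By minimality $P_r$ is not the zero polynomial. Since $(H_{j-1})$ fails, we may shrink the set so that $P_r(x,J^km(x))\ne0$.

Let $\tau$ be the cross product of the rows of $Du_j$. Writing $\zeta_\alpha$ for the variable that stands for $\partial^\alpha m$, put
$$\mathcal D=\sum_{i=1}^3\tau_i\Big(\frac{\partial}{\partial x^{(i)}}+\sum_\alpha\zeta_{\alpha+e_i}\frac{\partial}{\partial\zeta_\alpha}\Big).$$
The coefficients of $\mathcal DP_i$ lie in $\mathcal A_{j-1}$, and $\mathcal D$ annihilates $\theta_i(u_j)$. Hence
$$\tilde P=P_r\mathcal DP-P\mathcal DP_r=\sum_{i<r}\theta_i(u_j)\,(P_r\mathcal DP_i-P_i\mathcal DP_r)$$
vanishes at $J^{k+1}m$ and has fewer terms. It remains to show that $\tilde P\neq0$.

For fixed $x$ the rational function $S=P/P_r$ is nonzero and vanishes at $J^km(x)$, so it is not constant. Let $k'$ be the largest order of a variable on which $S$ depends for some $x$. At such an $x$, the variables of order $k'+1$ enter $\mathcal DS$ through the linear form
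$$\sum_i\sum_{|\alpha|=k'}\tau_i\,\frac{\partial S}{\partial\zeta_\alpha}\,\zeta_{\alpha+e_i}.$$
Replacing these variables $\zeta_\beta$ by monomials $\xi^\beta$ turns the form into a product of two nonzero polynomials in $\xi$. Thus $\tilde P=P_r^2\,\mathcal DS\neq0$, which contradicts the minimality of $r$. □

*Remark 4:* With scalar $u_j$ and the case $d=2$ of Theorem 2, the same proof applies to superpositions of addition and univariate $C^1$ functions in the plane. That case is much easier and is complete after Lemma 4.

*Proof of Corollary 1:* By fixing the other coordinates we may take $d=3$. By Theorem 1 it suffices to exclude $P(J^km_0)=0$ on $\mathbb R^3$ for a polynomial $P$ of degree $g\ge1$.

Let $\lambda_n=(e^{-n},e^{-n^2},e^{-n^3})$. These vectors are linearly independent over $\mathbb Q$ because $e$ is transcendental. A nonzero polynomial vanishes at only finitely many of them, because distinct monomials decay at different speeds.

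Let $P^*$ be the symmetric $g$-linear form of the leading part of $P$, and put $v(\lambda)=((i\lambda)^\alpha)_{|\alpha|\le k}$. For distinct $n_1,\dots,n_g$, the coefficient of the frequency $\lambda_{n_1}+\dots+\lambda_{n_g}$ in the absolutely convergent trigonometric series $P(J^km_0)$ is a nonzero multiple of $P^*(v(\lambda_{n_1}),\dots,v(\lambda_{n_g}))$. So these numbers vanish. Treating one argument at a time, we see that they still vanish when the $\lambda_{n_i}$ are replaced by arbitrary vectors. The vectors $v(\lambda)$ span the whole space, so $P^*=0$, a contradiction. □

*Proof of Corollary 2:* Suppose that the infimum is zero. Along a subsequence of a minimizing sequence the wiring is fixed and the weights converge. By the Arzelà–Ascoli theorem we may also assume that the modules converge locally in $C^1$. The limit is a $C^1$ model. By Fatou's lemma and continuity it equals $m_0$ on the support of $X$, contrary to Corollary 1. □

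### B. A General Result on Increments

The rest of the paper proves Theorem 2. A *leaf* of index $c$ is a level set of $u_c$. We identify it with the value of $u_c$, so that the leaves form the disjoint union of the open sets $u_c(\Omega)$.

Given a solution, let $W_c(x)\in\mathbb R^{r_c}$ be $\partial M/\partial\zeta_c$ evaluated along it. A *stencil* of a leaf of index $c$ consists of $r_c$ points of the leaf at which the vectors $W_c$ are linearly independent. Its *children* are the leaves of the other indices through these points. The solution is *nondegenerate* if every open subset of its domain contains a stencil of every index.

Suppose that an open set contains no stencil of index $c$. Take a leaf on which the span of $W_c$ within this set has maximal dimension. The span varies continuously for nearby leaves, so on some open set
$$v(u_c(x))\cdot W_c(x)=0\tag{2}$$
with a continuous, nowhere vanishing $v$.

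Among all solutions on all open sets, choose one with the largest number of constant components. Insert these constants into $M$ and $G$, and drop the indices for which no unknown remains. If no index remains, we are done. Otherwise *every solution of the reduced problem is nondegenerate*. Indeed, under (2) we may add to $q_c$ any small continuous multiple of $v$, and this allows us to make a further component constant near a point. From now on we consider the reduced problem.

For every open $V$, the leaves with a stencil in $V$ are open and dense in $u_c(V)$. Applying this to neighborhoods of $r_c$ given points shows that stencils are open and dense among the $r_c$-tuples lying on a common leaf.

A stencil can be made to *slide*: it extends to stencils $x_i(u,y)$ of the nearby leaves $u$ that are $C^1$ in $u$ and in a real parameter $y$, with $\partial_yx_i\neq0$. Solving (1) at these points by Cramer's rule gives
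$$q_c(u)=\Phi\Big(u,y,\big(q_{b_j}(\pi_j(u,y))\big)_j\Big).\tag{3}$$
Here the $\pi_j(u,y)$ are the children, and $\Phi$ is rational in its last arguments with $C^1$ coefficients. The same formula holds for all solutions uniformly close to the given one.

A *test sequence* consists of $h_n\downarrow0$, numbers $\epsilon_n>0$, and leaves $u_n,u_n'\to u$ with $|u_n'-u_n|=O(h_n)$. We use two types:

- Type I: $\epsilon_n/h_n\to\infty$.
- Type II: $\epsilon_n=h_n$ and $(u_n'-u_n)/h_n\to v$.

We call a quantity *tame* if, after division by $\epsilon_n$, it tends to zero for type I, and for type II it tends to a limit that depends on the test sequence only through $u$ and $v$.

Let $\chi$ be a continuous probability density with compact support in the parameter set. Suppose that the increments of the $q_{b_j}$ over distances $O(h_n)$ are $O(\epsilon_n)$ near the leaves involved. Taylor's formula in (3), integrated against $\chi$, gives
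$$q_c(u_n')-q_c(u_n)=a_0(u_n'-u_n)+\sum_j\int a_j(y)\big[q_{b_j}(\pi_j(u_n',y))-q_{b_j}(\pi_j(u_n,y))\big]dy+o(\epsilon_n).\tag{4}$$
The matrix $a_0$ and the continuous, compactly supported matrices $a_j$ depend on $u$ but not on $n$. The first term is tame. If the left side is tame for all sequences of type II in an open set, then $q_c$ has continuous directional derivatives there and hence is $C^1$.

*Lemma 1:* Let $\pi(u,y)$ be $C^1$ and a submersion in the possibly vector-valued variable $y$. Let $a$ be continuous with compact support. On a neighborhood of $\pi(u,\operatorname{supp}a)$, let continuous functions $g_n$ converge uniformly to a given function $g$, and assume that $|g_n(z)-g_n(z')|=O(\epsilon_n)$ uniformly for $|z-z'|\le h_n$. Then
$$\int a(y)\big[g_n(\pi(u_n',y))-g_n(\pi(u_n,y))\big]dy$$
is tame.

*Proof:* A change of variables gives, for $\tilde u$ near $u$ and bounded measurable $F$,
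$$\int a(y)F(\pi(\tilde u,y))\,dy=\int\kappa(\tilde u,z)F(z)\,dz\tag{5}$$
with a continuous kernel $\kappa$. The same is true with $a\,\partial_u\pi$ in place of $a$; call that kernel $\kappa_1$.

Let $\bar g_n$ be a mollification of $g_n$ at scale $h_n$. Then $g_n-\bar g_n=O(\epsilon_n)$ and $\nabla\bar g_n=O(\epsilon_n/h_n)$. By (5), the contribution of $g_n-\bar g_n$ is $o(\epsilon_n)$. The contribution of $\bar g_n$ is
$$\int_0^1\!\!\int\nabla\bar g_n(z)\,\kappa_1\big(u_n+\vartheta(u_n'-u_n),z\big)\,(u_n'-u_n)\,dz\,d\vartheta.$$
The functions $(h_n/\epsilon_n)\nabla\bar g_n$ are bounded. They converge as distributions, and hence weak-$*$ in $L_\infty$, to $0$ for type I and to $\nabla g$ for type II. □

For a compact set $\mathcal K$ of leaves put
$$\omega(\mathcal K,h)=h+\max\{|q_c(u)-q_c(u')|:\ u,u'\in\mathcal K\text{ of the same index }c,\ |u-u'|\le h\}.$$
For a ball $B$, let $\omega_B(h)$ be $h$ plus the largest modulus of continuity of the maps $q_c\circ u_c$ on $\bar B$. Replacing $h$ by a constant multiple costs only a constant factor, provided that $\mathcal K$ is replaced by a compact neighborhood. All $O$-estimates for these moduli refer to $h\to0$.

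### C. The Planar Case

In this subsection $d=2$, and we write $s_c$ for $u_c$. Lemmas 2, 3 and 5 use only that the $W_c$ are continuous and that every open set contains stencils of all indices. We will also need the linear equation
$$\sum_cW_c\cdot\eta_c(s_c)=0.\tag{6}$$

*Lemma 2:* Let $\Delta$ be open and connected, and let $\Delta^*\subseteq\Delta$ be open and dense. Let $\mathcal S$ be an open set of leaves that contains every leaf having a stencil in $\Delta^*$ with children in $\mathcal S$. If all leaves through some point of $\Delta$ belong to $\mathcal S$, then such points are dense in $\Delta$.

In particular, a continuous solution of (6) on $\Delta$ that vanishes on an open subset vanishes on $\Delta$.

*Proof:* Let $O_c$ be the set of points whose leaf of index $c$ lies in the interior of $\bar{\mathcal S}$, and let $O=\bigcap_cO_c$. We prove the following by induction on the size of a set $A$ of indices: if a connected open $V\subseteq\Delta$ meets $O$ and lies in $O_b$ for all $b\notin A$, then $V\subseteq O$.

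Let $A=\{c\}$. Every open subset of $V$ contains an open subset of $\Delta^*$ on which the leaves of all other indices lie in $\mathcal S$. This subset contains a stencil of index $c$. Hence $V\subseteq O_c$.

Let $|A|\ge2$, $c\in A$ and $x\in V\cap O$. Apply the induction hypothesis for $A\setminus\{c\}$ to the component of $V\cap O_c$ containing $x$. It shows that every arc in $V$ that starts at $x$ and follows the leaf of index $c$ lies in $O$. Arcs of two transversal families connect any two points of $V$, so $V\subseteq O$.

For the last assertion, take for $\mathcal S$ the interior of the zero set of $\eta$. □

A *frame* $(K,\Delta)$ consists of a relatively compact open set $\Delta$ and a finite union $K$ of nondegenerate compact intervals of leaves, such that every leaf in $K$ has a stencil in $\Delta$ with children in $\operatorname{int}K$. Let $E$ be the set of points of $\Delta$ all of whose leaves lie in $\operatorname{int}K$.

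A *seed* is a disc $\Delta_0\Subset E$ such that every leaf in $K$ is reached from leaves through $\Delta_0$ by finitely many steps, each of which passes from the children of such a stencil to its leaf. A solution of (6) on a frame is determined by its values on a seed. By compactness, frames and seeds persist under small perturbations of the data.

*Lemma 3:* Every open set contains a frame with a seed.

*Proof:* Take discs $\Delta_0\Subset\Delta_1\Subset\Delta$ such that every leaf through $\bar\Delta_1$ has a stencil in $\Delta$. Let $\mathcal S_0$ be the set of leaves through $\Delta_0$. Obtain $\mathcal S_{n+1}$ from $\mathcal S_n$ by adding the leaves that have a stencil in $\Delta$ with children in $\mathcal S_n$. These sets are open, and their union is dense by Lemma 2.

By sliding and compactness, there is an $n$ such that every leaf through $\bar\Delta_1$ has a stencil with children in the interior of a finite union of compact intervals $K^n\subseteq\mathcal S_n$. For $i=n,\dots,1$ choose in the same way $K^{i-1}\subseteq\mathcal S_{i-1}$ for the leaves in $K^i\setminus\mathcal S_0$. Let $K$ consist of the $K^i$ and the leaves through $\bar\Delta_1$. □

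*Lemma 4:* For $d=2$, a nondegenerate solution of (1) is $C^1$ on a dense open set.

*Proof:* Take a frame with a seed in a given open set. Suppose that $\epsilon_n=\omega(K,h_n)$ satisfies $\epsilon_n/h_n\to\infty$. Choose extremal pairs $u_n,u_n'$ and pass to a convergent subsequence. By Lemma 1 all terms in (4) are tame, so $\epsilon_n=o(\epsilon_n)$, which is impossible. Hence $\omega(K,h)=O(h)$. Now (4) applies to all sequences of type II, so the solution is $C^1$ on $\operatorname{int}K$. □

This proves Theorem 2 for $d=2$. The next lemma is proved in the Appendix.

*Lemma 5:* There is a number $\nu^*$, depending only on $r_1,\dots,r_L$, such that any $\nu^*+1$ continuous solutions of (6) on an open set are linearly dependent on some open subset.

### D. Pencils and Trees

From now on $d=3$. Let $\tau_c$ be a continuous unit tangent field of the leaves of index $c$. Shrink $\Omega$ so that any three of these fields are coplanar everywhere or nowhere.

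A *pencil* is a maximal set $A$ of at least two indices with coplanar fields. Any two indices lie in exactly one pencil. We call $A$ *integrable* if there is a real $C^1$ submersion $t_A$ that is constant on the leaves with index in $A$. After shrinking, each pencil is integrable either on $\Omega$ or on no open subset.

Let $\xi_A$ be the unit normal of the plane of $A$ at a fixed point. If $\Omega$ is a small enough ball around this point, there are small numbers $0<\delta<\gamma$ such that the following holds for every choice of origin and every $x\neq0$ for which the ball of radius $2|x|$ about the origin lies in $\Omega$.

- **(G1)** If the angle between $x$ and the axis $\mathbb R\xi_A$ is at most $10\gamma$, then each leaf through $x$ with index outside $A$ comes within distance $(1-19\gamma)|x|$ of the origin.
- **(G2)** If the angle between $x$ and every axis is at least $\gamma$, then all leaves through $x$, except possibly one, come within distance $(1-2\delta)|x|$ of the origin.
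- **(G3)** After scaling $t_A$, we have $|\nabla t_A-\xi_A|\le\gamma^2/4$ for integrable $A$.

To see this, first replace the leaves by straight lines with the directions $\tau_c$ at the fixed point. Then (G1) holds for small $\gamma$ because $\tau_b\cdot\xi_A\ne0$ for $b\notin A$. Property (G2) holds for small $\delta$ by compactness, because a vector orthogonal to two of the directions lies on an axis. Choose the constants with room to spare and then shrink $\Omega$. All three properties survive further shrinking.

A *tree* of a leaf, its *root*, consists of a stencil of the leaf and a stencil of each child. Slide the first stencil with a parameter $y_1$ and the others with a parameter $y_2$. Substitution gives (3) and (4) with $y=(y_1,y_2)$, where the $\pi_j$ are now the grandchildren.

Consider a grandchild reached through the indices $c,b,e$, where $c$ is the index of the root. We call it *confined* if $c,b,e$ lie in an integrable pencil $A$. It then has the same value of $t_A$ as the root, and $\partial_{y_2}\pi_j\neq0$. A tree is *good* if $\partial_y\pi_j$ has rank two for every grandchild that is not confined.

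*Lemma 6:* For every open $U$, the leaves having a good tree in $U$ are open and dense in $u_c(U)$.

*Proof:* A grandchild is determined by a point $x_1$ of the root and a point $x_2$ with $u_b(x_2)=u_b(x_1)$. The rank is two exactly when
$$Du_b(x_1)\tau_c(x_1)\quad\text{and}\quad Du_b(x_2)\tau_e(x_2)$$
are linearly independent. Let $A$ be the pencil containing $b$ and $c$. If $A$ is integrable and $e\notin A$, this always holds, since $dt_A$ annihilates the first vector and not the second.

Let $A$ be nonintegrable, and suppose that the vectors are dependent on an open set of pairs. Then the line spanned by the first one depends locally only on $u_b(x_1)$. Take a surface transversal to $\tau_b$ that is formed by a $C^1$ family of leaves of index $c$, with parameter $t$. The map $u_b$ is a local diffeomorphism on this surface. So $t$ becomes a $C^1$ submersion in the variable $u_b$, and its differential annihilates our line field. Thus $t\circ u_b$ is annihilated by $\tau_b$ and $\tau_c$, which makes $A$ locally integrable, a contradiction.

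Hence each rank condition, like each stencil condition, is open and dense in the manifold of all point configurations of the shape of a tree. □

### E. Families of Solutions

Let $A$ be integrable. We use coordinates $(t,w)$, where $t=t_A$ and $w$ is the orthogonal projection onto $\xi_A^\perp$. The level surfaces of $t$ are called *sheets*. Leaves with index $c\in A$ have coordinates $(t,s)$ with $s=s_c(t,w)$. Leaves with index $b\notin A$ are called *sources*; for these, $u_b$ is a local diffeomorphism on each sheet.

Given a solution, for generic $t$ every open subset of the sheet contains stencils of all indices in $A$. On such a sheet Subsection C applies to these indices. Frames in a sheet will always refer to them alone.

*Definition 2:* A *family of ranks $(\nu_A)$* is a $C^1$ map $\sigma\mapsto q(\sigma)$ from an open subset of $\prod_AC_b(\mathbb R)^{\nu_A}$ to the solutions on a closed ball, in the supremum norm, with the two properties below. Here $A$ runs over the integrable pencils.

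- **(F1)** Up to a compact operator,
$$Dq_c(\sigma)\dot\sigma=\sum_{A\ni c}a_{A,c}(\sigma)\,(\dot\sigma_A\circ t_A),$$
where $a_{A,c}(\sigma)$ is a continuous matrix function of $u_c$ that depends continuously on $\sigma$.
- **(F2)** For every $\sigma$, $A$ and open $U$, the $\nu_A$ columns of $a_A(\sigma)=(a_{A,c}(\sigma))_{c\in A}$ are linearly independent on the intersection of $U$ with some sheet.

A single solution is a family with all ranks zero. Differentiating (1) shows that $\dot\sigma_A\mapsto(\sum_{c\in A}W_c\cdot a_{A,c})(\dot\sigma_A\circ t_A)$ is compact, so the multiplier vanishes. Thus the columns of $a_A$ solve (6) on each sheet. By (F2) they are independent on every open part of a generic sheet. Hence Lemma 5 bounds the ranks.

*We fix a family for which $\sum_A\nu_A$ is maximal*, and call its ball $\Omega$.

Take a frame $(K,\Delta)$ in one sheet of $A$ for one solution of the family. It remains a frame for all $(t,\sigma)$ in a neighborhood $T\times\mathcal N$. Write $E_t$ for the corresponding set $E$. A *moment* is an integral against a smooth function with compact support in $\operatorname{int}K$.

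We consider *systems* for continuous vector functions $\mathbf q=(\mathbf q_c)_{c\in A}$ on $K$. A system consists of finitely many conditions prescribing moments, and of pointwise equations on $E_t$. The latter are of the type (1) and can be solved for $\mathbf q_c$ on the stencils of the frame. The values of $q(\sigma)$ on the sources enter as known quantities. Each system comes with a distinguished solution. Its *kernel* $N(t,\sigma)$ is the space of continuous solutions of the system linearized at that solution. The first example, $\Sigma_0$, is (1) itself, with distinguished solution $q_A=(q_c(\sigma)(t,\cdot))_{c\in A}$.

*Fixed point form.* Cover $K$ by finitely many sliding stencils, average (3) over $y$, and use a partition of unity. This gives an equation $\mathbf q=R_0(t,\sigma,\mathbf q)$ for all solutions near the distinguished one. By (5), $D_{\mathbf q}R_0$ is an integral operator with a continuous kernel. Hence $I-D_{\mathbf q}R_0$ is Fredholm of index zero, and its null space contains $N$.

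At a given $(t,\sigma)$, choose moments $\ell$ that form linear coordinates on $N$. Complete them to coordinates on the null space by the differentials of scalar consequences $\Psi_i=0$ of the system. For these we take moment conditions or integrals of the pointwise equations against test functions. Multiply the $\Psi_i$ and the components of $\ell(\mathbf q)-\theta$ by the vectors of a basis of a complement of the range, and add the results to $R_0$. We obtain
$$\mathbf q=R(t,\sigma,\theta,\mathbf q),\qquad I-D_{\mathbf q}R\ \text{ invertible}.\tag{7}$$

The implicit function theorem gives a locally unique solution $Q(t,\sigma,\theta)$ of (7). It is analytic in $\theta$, and $Q$ and $\partial_\theta Q$ are continuous. Every nearby solution of the system satisfies $\mathbf q=Q(t,\sigma,\ell(\mathbf q))$.

Suppose that the distinguished solution is continuous in $(t,\sigma)$. At nearby parameters every $\eta\in N$ then equals $\partial_\theta Q\,\ell(\eta)$. It follows that $\dim N$ is upper semicontinuous, and that $N$ varies continuously where its dimension is constant. It also follows that moments which are injective on $N$ remain so nearby.

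*Deflation.* Given $\Sigma_j$ with kernel $N_j$, choose moments $\ell$ that form coordinates on $N_j$. We obtain $\Sigma_{j+1}$ by adding unknowns $\eta_1,\dots,\eta_{\dim N_j}$. Each $\eta_i$ is required to solve the linearization of $\Sigma_j$ at $\mathbf q$ and to satisfy $\ell(\eta_i)=e_i$. The new pointwise equations can be solved on the same stencils, because their matrices are block triangular with the old diagonal blocks.

Projection embeds $N_{j+1}$ in $N_j$. So we regard
$$N_0\supseteq N_1\supseteq\cdots$$
as spaces of variations of $q_A$, and we use only moments $\ell$ of $q_A$. If $\dim N_0,\dots,\dim N_{j-1}$ are locally constant, the distinguished solution of $\Sigma_j$ is locally continuous in $(t,\sigma)$. We need two further facts.

- **(D1)** The spaces $N_j$ do not depend on the moments chosen.
- **(D2)** If $N_i=N_j$ for all $i\ge j$, then the map $Q$ belonging to $\Sigma_j$ solves $\Sigma_j$ for every $\theta$ in its domain, which we take to be a ball.

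To prove them, fix $(t,\sigma)$. Let $\mathbb A$ be a finite-dimensional commutative local real algebra with residue field $\mathbb R$. Consider the $\mathbb A$-valued solutions of $\Sigma_j$ that reduce to the distinguished one, and let $Z_j(\mathbb A)$ be the set of their $q_A$-components. This component determines the solution, as one sees modulo successive powers of the maximal ideal. With $\varepsilon^2=0$ we have
$$N_j=\{v:\ q_A+\varepsilon v\in Z_j(\mathbb R[\varepsilon])\}.$$

An element $z\in Z_j(\mathbb A)$ lies in $Z_{j+1}(\mathbb A)$ if and only if every $v\in N_j$ has an $\mathbb A$-valued lift $\tilde v$ with $z+\varepsilon\tilde v\in Z_j(\mathbb A[\varepsilon])$. Indeed, the lifts of a basis have an invertible matrix of moments, so they can be normalized. This recursion does not mention the moments, which proves (D1).

For (D2), let $\Psi(\theta)$ run over the scalar equations of $\Sigma_j$ evaluated at $Q(\theta)$. By uniqueness in (7), which also holds over $\mathbb A$, the set $Z_j(\mathbb A)$ is parametrized by the $\theta$ that reduce to $\ell(q_A)$ and satisfy $\Psi(\theta)=0$. Since the kernels do not decrease, the recursion shows that $Z_{j+i}(\mathbb A)$ is given by the vanishing of all derivatives of the $\Psi$ up to order $i$. The distinguished solution belongs to every $Z_{j+i}(\mathbb R)$. So the analytic functions $\Psi$ vanish to infinite order at $\ell(q_A)$, and (D2) follows.

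*Lemma 7:* There is a parameter $\sigma_0$ with the following property. For every integrable $A$ and every open $U\subseteq\Omega$ there is a frame with a seed over some $T\times\mathcal N$, with $T\times\bar\Delta\subseteq U$ and $\mathcal N$ a neighborhood of $\sigma_0$, such that:

**a)** all $\dim N_i$ are constant on $T\times\mathcal N$;

**b)** for some $j$ and all $t\in T$, the columns of $a_A(\sigma_0)$ are independent on $K$, and their span contains $N_j(t,\sigma_0)$.

We call such a frame *regular*.

*Proof:* Start from any $\sigma$ and use Lemma 3 on a generic sheet. By (F2) we can shrink $T\times\mathcal N$ so that the columns are independent on the seed $\Delta_0$. Then pass successively to open subsets on which $\dim N_0,\dim N_1,\dots$ are minimal. After the first step, shrinking is needed only when the dimension drops, which happens finitely often.

Thus the parameters that admit a frame with a) and with independent columns form a dense open set. By Baire's theorem some $\sigma_0$ has this property for all $A$ and all $U$ in a countable base. Let $j$ be an index from which the dimensions no longer drop.

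Suppose that for some $t$ in the open interval $T$, an element $v\in N_j(t,\sigma_0)$ is not in the span of the columns. Introduce a new scalar parameter function $\beta$. Keep the solution on the sources, and replace $q_A(\sigma)(t,\cdot)$ by the $q_A$-component of
$$Q\big(t,\sigma,\ \ell(q_A(\sigma)(t,\cdot))+\beta(t)\ell(v)\big).$$
By (D2) this solves (1) on $T'\times\Delta_0$, for a small compact interval $T'$ around $t$ and $(\sigma,\beta)$ near $(\sigma_0,0)$. For $\beta=0$ it is the old solution. It is $C^1$ in $(\sigma,\beta)$, by the implicit function theorem applied to (7) in $C(T'\times K)$.

We check (F1), counting $\beta$ as a new component of $\sigma_A$. Differentiating (7) gives $\dot{\mathbf q}=D_{\mathbf q}R\,\dot{\mathbf q}+g$. Here $g$ consists of a multiple of $\dot\beta(t)$ and of integrals of the old $\dot q_b$, taken along a leaf, over a sheet, or over $s$. Insert (F1) for the old family. In each integral, a function $t_{A'}$ is either constant or a submersion in the variables of integration. In the first case $\dot\sigma_{A'}$ comes out as a factor. In the second case the term is compact by (5). So $g$ has the form (F1).

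For the same reason, $D_{\mathbf q}R\,g$ is a continuous multiple of $\dot\sigma_A(t)$ plus a compact term. The operator $(I-D_{\mathbf q}R)^{-1}$ commutes with multiplication by functions of $t$. Hence
$$\dot{\mathbf q}=g+(I-D_{\mathbf q}R)^{-1}D_{\mathbf q}R\,g$$
has the form (F1), with coefficients that depend continuously on the parameter.

At $(\sigma_0,0)$ the columns are the old ones together with a new column for $A$, which equals $v$ on the sheet $t$. For nearby parameters and sheets, the columns for $A$ remain independent on $\Delta_0$. By the last assertion of Lemma 2, they are then independent on every open part of $\Delta_0$ in a generic sheet. For each other integrable pencil, use (F2) at $\sigma_0$ to find a smaller product of an interval and a disc on which the same argument applies. On a ball inside all these sets, (F2) holds.

We have found a family with a larger sum of ranks, a contradiction. □

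From now on stencils, trees and frames refer to $q(\sigma_0)$. A *normalization* consists of an integrable pencil $A$, a compact interval $T$, and functionals
$$\phi_t(q)=\sum_{c\in A}\int\psi_c(t,s)\,q_c(t,s)\,ds\in\mathbb R^{\nu_A}.$$
The $\psi_c$ are smooth and compactly supported, and the matrix $\phi_t(a_A(\sigma_0))$ is required to be invertible for $t\in T$. A parameter $\sigma$ *satisfies* the normalization if $t\mapsto\phi_t(q(\sigma))$ is $C^1$ on $T$.

*Lemma 8:* Let finitely many normalizations be given, with disjoint intervals for each pencil. Then they are satisfied by parameters arbitrarily close to $\sigma_0$.

*Proof:* Let $F(\sigma)$ collect the continuous functions $t\mapsto\phi_t(q(\sigma))$. By (F1) and (5), $DF(\sigma_0)$ is the sum of a compact operator and the surjective operator given by $\phi_t(a_A)\dot\sigma_A(t)$. Its range is therefore closed and of finite codimension. Choose a complement $V$ consisting of smooth functions.

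A $C^1$ map between Banach spaces with surjective derivative at a point maps neighborhoods of that point onto neighborhoods of its image (Graves [6]). Apply this to $(\sigma,v)\mapsto F(\sigma)+v$ with $v\in V$. Since smooth functions are dense, $F(\sigma)+v$, and hence $F(\sigma)$, is smooth for some $\sigma$ as close to $\sigma_0$ as we wish. □

### F. Bounds on Moduli of Continuity

*Lemma 9:* Fix $\sigma$. Consider a system on a frame over a compact interval $T$ whose distinguished solution $\mathbf q$ is continuous on $T\times K$. Assume that $\sigma$ satisfies a normalization on $T$ whose functionals are moments on this frame and are injective on $N(t,\sigma)$ for all $t\in T$. Let $\mathcal K$ be a compact neighborhood of the sources through $T\times\bar\Delta$. Then:

**a)** $\omega(T\times K,h)=O(\omega(\mathcal K,h))$.

**b)** Consider a test sequence of leaves lying in sheets over $T$, with $\omega(\mathcal K,h_n)=O(\epsilon_n)$. A term of (4) is tame if its leaves $\pi_j$ stay in the sheet of the root, lie in $\operatorname{int}K$, and satisfy $\partial_y\pi_j\ne0$.

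*Proof:* We first prove b) for all components of $\mathbf q$, under the additional assumption that the increments of $\mathbf q$ at scale $h_n$ are $O(\epsilon_n)$. Let $t_n,t_n'\to t$ be the sheets of the test sequence. The functions
$$\eta_n=\big(\mathbf q(t_n',\cdot)-\mathbf q(t_n,\cdot)\big)/\epsilon_n$$
are bounded. Let $\eta$ be a weak-$*$ limit of a subsequence.

Subtract the pointwise equations at $(t_n',w)$ and $(t_n,w)$, use Taylor's formula, and integrate against a test function on $E_t$. The source terms are tame by Lemma 1. For $c\in A$, the increment of $\mathbf q_c$ is
$$\epsilon_n\eta_{n,c}(s_c(t_n,w))+\big[\mathbf q_c(t_n',s_c(t_n',w))-\mathbf q_c(t_n',s_c(t_n,w))\big].\tag{8}$$
The bracket gives a tame term, by Lemma 1 with $g_n=\mathbf q_c(t_n',\cdot)$. In the first term we can pass to the limit by (5).

Thus $\eta$ solves the linearized pointwise equations weakly. Their right sides are zero for type I, and are determined by $(u,v)$ for type II. The same holds for the moment conditions, and for $\phi_t(\eta)$ because the normalization is satisfied.

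A bounded weak solution of the homogeneous equations satisfies $\eta=D_{\mathbf q}R_0\,\eta$ almost everywhere. It is therefore continuous, and it vanishes by the injectivity assumption. Hence the whole sequence $\eta_n$ converges weak-$*$, to zero for type I and to a limit determined by $(u,v)$ for type II. Now split the term in b) as in (8). It is tame by (5) and Lemma 1.

Next let $\epsilon_n$ be the modulus of continuity of $\mathbf q$ on $T\times K$ at scale $h_n$. Suppose that $\epsilon_n/\omega(\mathcal K,h_n)\to\infty$. Apply (4) for $\mathbf q$ to a convergent sequence of extremal pairs, using a stencil of the frame. The source terms are $o(\epsilon_n)$ by assumption, and the other terms are $o(\epsilon_n)$ by what we have just shown. This contradiction proves a) and removes the additional assumption. □

Suppose that a collection of normalizations is given. An open set $\mathcal S$ of leaves *controls* a leaf $\lambda$ if there are a compact neighborhood $\mathcal J$ of $\lambda$, a compact $\mathcal K\subseteq\mathcal S$, and finitely many of the normalizations, such that
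$$\omega(\mathcal J,h)=O(\omega(\mathcal K,h))$$
for every $\sigma$ close enough to $\sigma_0$ that satisfies these normalizations.

Control is transitive, and the controlled leaves form an open set containing $\mathcal S$. By (3), a leaf is controlled if it has a stencil with controlled children.

*Lemma 10:* Let $A$ be a single index or a subset of a nonintegrable pencil. Assume that for a dense set of points of an open set $U$, the leaves with index outside $A$ are controlled by $\mathcal S$. Then for a dense set of points of $U$, all leaves are controlled by $\mathcal S$.

*Proof:* By shrinking and transitivity, we may assume that $\mathcal S$ contains all leaves through $U$ with index outside $A$, and it suffices to find one point. If $|A|=1$, take a stencil in $U$. For $|A|\ge2$ we use induction.

Fix $b\ne c$ in $A$. In a good tree, the grandchild reached through $c,b,c$ sweeps out an open set of leaves. So there is an open $U'\subseteq U$ any two points of which are joined by a chain in $U$ whose consecutive points share a leaf of index $b$ or $c$. By Lemma 6, choose a ball $B\Subset U'$ such that all leaves through $\bar B$ have good trees in $U'$. Let $\mathcal S'$ consist of $\mathcal S$ and the leaves through $B$.

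Let $O\subseteq U$ be the set of points near which $\mathcal S'$ controls all leaves through a dense set. It contains $B$. If $x\in O$ and $x'\in U$ share a leaf of index $e\in A$, then the induction hypothesis for $A\setminus\{e\}$ gives $x'\in O$. Hence $U'\subseteq O$.

For a leaf through $\bar B$ with index in $A$, use its good tree, but expand only the children with index in $A$. The terminal leaves with index in $A$ depend submersively on $y$. We can therefore place the support of $\chi$ where they are controlled by $\mathcal S'$. The other terminal leaves lie in $\mathcal S$.

Finitely many trees suffice for $\bar B$. So there is a compact $\mathcal K\subseteq\mathcal S$ such that, for the admitted parameters, the increments near all terminal leaves are $O(\omega_B+\omega(\mathcal K,\cdot))$. Enlarge $\mathcal K$ to a neighborhood of those terminal leaves, and those leaves through $\bar B$, whose index is outside $A$.

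If $\epsilon_n=\omega_B(h_n)$ satisfied $\epsilon_n/\omega(\mathcal K,h_n)\to\infty$, then (4) and Lemma 1, applied to extremal pairs, would give $\epsilon_n=o(\epsilon_n)$. Thus $\mathcal S$ controls the leaves through $B$. □

### G. Proof of Theorem 2

*Step 1: Choice of a ball.* We work in the ball concentric with $\Omega$ of one tenth of its radius. Call $\operatorname{int}T\times\Delta_0$ the *core* of a regular frame.

For the integrable pencils, one after another, choose regular frames, each inside the core of the preceding one. These are the *first frames*. Let $U_1$ be the last core, or the working ball if there is no integrable pencil. By Lemma 6 there is an open $U_2\subseteq U_1$ such that all leaves through $U_2$ have good trees in $U_1$.

Repeat this construction inside $U_2$. We obtain *second frames*, a last core $U_3$, and a ball $B\Subset U_3$ such that all leaves through $\bar B$ have good trees in $U_3$.

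Take the center of $B$ as the origin, with $t_A(0)=0$. Let $\rho$ be the radius of $B$, and put $T_A=t_A(\bar B)$. Let $\mathcal C$ be the set of leaves controlled by the leaves through $B$. It grows as normalizations are added.

*Step 2: Normalizations outside the $T_A$ make $\mathcal C$ dense.* Put $\rho_j=(1+\delta)^j\rho$. We show by induction that $\mathcal C$ is dense among the leaves meeting the open ball of radius $\rho_j$. We continue until this ball contains the working ball of Step 1. The case $j=0$ is clear.

Assume the claim for $j$. For integrable $A$ put
$$Y_j=\{(t,w):\ (1-\gamma^2)\rho_j<|t|<(1+2\gamma)\rho_j,\ |w|<4\gamma\rho_j\}.$$
By (G1) and (G3), all sources through $Y_j$ meet the ball of radius $\rho_j$. So in each sheet of $Y_j$ they belong to $\mathcal C$ on a dense open set.

Inside any subinterval of the range of $t$, Lemma 7 gives a regular frame in $Y_j$ whose sources lie in $\mathcal C$. After shortening its interval, we can choose a normalization consisting of moments on this frame. By Lemma 7b) these moments are injective on the kernel of the deflated system, also for $\sigma$ near $\sigma_0$. Once the normalization is added, Lemma 9a) shows that the leaves through the core belong to $\mathcal C$. Add a maximal collection of such normalizations whose intervals are disjoint from each other, from all earlier intervals for $A$, and from $T_A$.

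For a dense open set of $t$, the disc $Y_j\cap\{t_A=t\}$ now contains a point whose leaves with index in $A$ lie in $\mathcal C$. If $t$ is interior to one of the chosen intervals, take a point of the seed. This also works for intervals from earlier stages, since their discs are smaller. If $t\in t_A(B)$, take a point of $B$ in the sheet; by (G3) it satisfies $|w|<2\gamma\rho$. Lemma 2, applied on generic sheets, shows that the points all of whose leaves lie in $\mathcal C$ are dense in $Y_j$.

Now let $\lambda$ be a leaf whose distance from the origin lies in $[\rho_j,\rho_{j+1})$, and let $x$ be a nearest point of it. There are three cases.

- The angle between $x$ and every axis is at least $\gamma$. By (G2), all other leaves through $x$ meet the ball of radius $\rho_j$. Apply Lemma 10 near $x$ to the index of $\lambda$.
- The angle with the axis of a nonintegrable pencil is less than $\gamma$. Apply (G1) and Lemma 10 to this pencil.
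- The angle with the axis of an integrable pencil is less than $\gamma$. Then $x\in Y_j$ by (G3).

In each case $\lambda\in\bar{\mathcal C}$. This completes the induction.

*Step 3: The shape of $\mathcal C$.* Consider the first frame of $A$, with interval $T$. Let $T_A^*$ be the interior of the set of $t\in T$ for which $\mathcal C$ is dense in $\{t\}\times K$. We claim that $T_A^*$ is dense in $T$.

By Step 2, a generic $t$ has this density property. For such a $t$, cover $K$ by finitely many sliding stencils whose children with index in $A$ lie in a compact subset of $\mathcal C$. This remains true in all nearby sheets. In each of them, the sources of a stencil depend submersively on $(s,y)$, so they lie in $\mathcal C$ for a dense set of $(s,y)$. Hence the nearby sheets also have the density property, which proves the claim.

It follows that
$$\lambda\text{ has index }c,\quad\lambda\text{ meets }U_2,\quad t_A(\lambda)\in T_A^*\text{ for all integrable }A\ni c\quad\Longrightarrow\quad\lambda\in\mathcal C.\tag{9}$$
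Indeed, take a good tree of $\lambda$ in $U_1$. Every grandchild, confined or not, lies in $\mathcal C$ for a dense open set of parameters $y$.

*Step 4: Normalizations on the $T_A$.* From now on $(K,\Delta)$ is the second frame of $A$. Let $H_A$ be the open set of leaves $(t,s)$ in the interior of this frame that satisfy $t_{A'}\in T_{A'}^*$ for every integrable $A'\ne A$ containing their index. Each slice $H_A(t)$ is dense in $K$.

For each $t_0\in T_A$ there are moments supported in $H_A(t_0)$ that send the columns of $a_A(\sigma_0)$ to the unit vectors. Patch them with a fine partition of unity in $t$. This gives a normalization $\phi$ on $T_A$ with support in $H_A$.

For each leaf through $\bar B$, take a good tree in $U_3$. Place the support of $\chi$ so that the grandchildren confined by a pencil $A$ lie in $H_A$ and all others lie in $\mathcal C$. Finitely many such trees suffice for $\bar B$. Over $T_A$, their grandchildren confined by $A$ and the support of $\phi$ lie in a compact set $\mathcal K_A\subseteq H_A$.

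*Step 5: Frames with controlled sources.* Fix $t_0\in T_A$. Form the system $\Sigma_j$ of Lemma 7b) using moments supported in $H_A(t_0)$. By (D1), $\phi_{t_0}$ is injective on its kernel.

Let $\Delta^*$ be the set of $w\in\Delta$ with $t_{A'}(t_0,w)\in T_{A'}^*$ for all integrable $A'\ne A$. It is open and dense, and its sources lie in $\mathcal C$ by (9). Moreover, it is dense in the part within $\Delta$ of every leaf in $H_A(t_0)$. This is because, along such a leaf, each $t_{A'}$ is either a constant in $T_{A'}^*$ or has nonzero derivative.

Cover *all* of $K$ by finitely many sliding stencils whose children with index in $A$ lie in the interior of a compact set $K^0\subseteq H_A(t_0)$. We choose $K^0$ so that its interior also contains the supports of the moments and the slice of $\mathcal K_A$ at $t_0$.

Exhaust $H_A(t_0)$ by finite unions of compact intervals $K^0\subseteq K^1\subseteq K^2\subseteq\cdots$. For a leaf in $H_A(t_0)$, the stencils just chosen can be slid into $\Delta^*$. So there are open sets $\Delta^n\Subset\Delta^*$, increasing to $\Delta^*$, such that each $(K^n,\Delta^n)$ with $n\ge1$ is a frame whose stencils have their children in $K^0$.

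We claim that for large $n$, $\phi_{t_0}$ is injective on the kernel of $\Sigma_j$ restricted to $(K^n,\Delta^n)$. An element of this kernel is determined by its values on $K^0$. The restrictions to $K^0$ of the elements annihilated by $\phi_{t_0}$ form a decreasing sequence of finite-dimensional spaces. If none of these spaces is zero, they contain a common nonzero element. It extends to a solution $\eta$ on all of $H_A(t_0)$.

The linearized formulas (3) for our finitely many stencils express $\eta$ through its values on $K^0$. Their right sides are continuous in $(s,y)$, also for $s\in K\setminus H_A(t_0)$. So $\eta$ extends continuously to $K$. By density it belongs to the kernel on $(K,\Delta)$, and $\phi_{t_0}(\eta)=0$. This contradiction proves the claim.

Fix such an $n$. The frame property and the injectivity persist for $(t,\sigma)$ near $(t_0,\sigma_0)$. For $t$ near $t_0$, the sources remain in a compact subset of $\mathcal C$, and the slice of $\mathcal K_A$ remains in $\operatorname{int}K^n$. Cover $T_A$ by the relative interiors of finitely many compact intervals with these properties.

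*Step 6: Conclusion.* The sources of the frames from Step 5 and the unconfined grandchildren from Step 4 have a compact neighborhood $\mathcal K\subseteq\mathcal C$. Its control uses only finitely many normalizations from Step 2. By Lemma 8, choose $\sigma$ that satisfies these and the normalizations on the $T_A$. Take it so close to $\sigma_0$ that all the finitely many conditions above hold.

For the solution $q(\sigma)$ we then have
$$\omega(\mathcal K,h)=O(\omega_B(h)).$$
By Lemma 9a), the same bound holds on the frames from Step 5.

Consider a test sequence of leaves through $\bar B$ with $\omega_B(h_n)=O(\epsilon_n)$, and apply (4) to a tree from Step 4. The unconfined terms are tame by Lemma 1. The confined terms are tame by Lemma 9b). So $q_c(u_n')-q_c(u_n)$ is tame.

If $\omega_B(h_n)/h_n\to\infty$, take $\epsilon_n=\omega_B(h_n)$ and a convergent sequence of extremal pairs. We obtain $\epsilon_n=o(\epsilon_n)$, which is impossible. Therefore $\omega_B(h)=O(h)$. The tameness now holds for all sequences of type II, so $q(\sigma)$ is $C^1$ on $B$. □

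## VI. Conclusion

For $d\ge3$, a hierarchical interaction model of order two with continuously differentiable modules is a structural assumption that no amount of smoothness implies. Its infinitely differentiable members in three variables locally satisfy algebraic differential equations, even though the modules need not have second derivatives. The proof uses the fact that two different bivariate modules share at most one variable, namely the function $t_A$. Higher orders lead to nested systems of shared variables and are not covered here.

## Appendix

*Proof of Lemma 5:* We begin with an algebraic consequence of Lemma 4. Let $s_0,\dots,s_k$ be real $C^1$ submersions on a planar open set, with pairwise independent gradients. Fix a maximal filter $\mathfrak U$ of nonempty open sets. Every open set either belongs to $\mathfrak U$ or is disjoint from a member, and dense open subsets of members are members.

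Identify functions that agree on a member of $\mathfrak U$. The continuous functions then form a field $F$, and the $C^1$ functions form a subfield $S$. Let $F_j$ consist of the elements that are locally functions of $s_j$, and let $S_j=F_j\cap S$.

*Step 1: If, for each $j$, the elements $q_{j,1},\dots,q_{j,n_j}\in F_j$ are linearly independent over $S_j$, then the products $\prod_jq_{j,i_j}$ are linearly independent over $S$.*

Take a nontrivial relation with $\sum_jn_j$ minimal, and divide so that $q_{j,1}=1$ for all $j$. For fixed $j$, write the relation as $\sum_iq_{j,i}B_i=0$. We claim that $B_2,\dots,B_{n_j}$ are linearly independent over $F_j$.

Otherwise, expand the coefficients of a dependence in a basis of their $S_j$-span. This gives a relation with a smaller $n_j$, which must be trivial. Hence the coefficient arrays of the $B_i$ are linearly dependent over $S_j$. Eliminating one of them shortens the original relation, a contradiction.

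Consider the union of the open sets on which (2) holds for $(B_2,\dots,B_{n_j})$. A maximal disjoint collection of such sets is dense in this union. If the union belonged to $\mathfrak U$, we could glue the vectors $v$ to a dependence over $F_j$. So on some member of $\mathfrak U$, the blocks $(q_{j,i})_{i\ge2}$ form a nondegenerate solution of an equation (1). By Lemma 4 they belong to $S_j$. Thus all $n_j=1$, and the relation is trivial, a contradiction.

*Step 2: Derivations.* Let $Y_j$ be a transcendence basis of $F_j$ over $S_j$. By Step 1 these bases are jointly algebraically independent over $S$. For $y=y^{(0)}\in Y_0$ adjoin new indeterminates $y^{(1)},y^{(2)},\dots$ to $F$ and to $F_0$. Call the resulting fields $F'$ and $F_0'$.

Extend $d/ds_0$ from $S_0$ to a derivation $\partial_0$ of $F_0'$ by setting $\partial_0y^{(i)}=y^{(i+1)}$. For $j\ge1$, extend $d/ds_j$ to a derivation $\partial_j$ of $F_j$ that vanishes on $Y_j$.

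A continuous vector field $\tau$ defines a derivation $S\to F$. Values on a transcendence basis can be prescribed freely, so it extends to a derivation of $F'$ with
$$\tau z=(\tau s_j)\,\partial_jz\tag{10}$$
for $z\in Y_j$ and, when $j=0$, for the new indeterminates. Extensions of derivations to algebraic elements are unique. Hence (10) holds on all of $F_j$, and for $j=0$ on $F_0'$.

The constants of $\partial_0$ are locally constant functions. To see this, suppose that $z\in F_0'$ is transcendental over $S_0$. Let $i$ be the largest order for which some $\partial z/\partial y^{(i)}$ is nonzero. Then $\partial_0z$ is affine in the indeterminates of order $i+1$ with a nonzero coefficient, so $\partial_0z\ne0$. If $z$ is algebraic over $S_0$, it is a continuous simple root of a polynomial with $C^1$ coefficients. It is then $C^1$, and $\partial_0z$ is its ordinary derivative.

*Step 3: Elimination.* Let $\psi$ be one scalar component of a solution of (6). A sliding stencil in any given open set yields
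$$\psi(s)=\sum_{i=1}^Ra_i(s,y)\,\psi_i(\pi_i(s,y)).$$
Here $R\le(\sum_cr_c)^2$, the $\psi_i$ are components of the same solution, and $\partial_y\pi_i\ne0$. The $a_i$ are continuous and do not depend on the solution. After shrinking, the $\pi_i$ fall into groups with the same level curves, and different groups are transversal. Apply Steps 1 and 2 in the $(s,y)$-plane, with $s_0=s$ and one $s_j$ for each group.

To remove a term of group $j$, divide by its coefficient and apply a nonvanishing vector field $\tau$ with $\tau s_j=0$. By (10), the number of terms in group $j$ decreases, and the number in each other group at most doubles. Since $\tau s_0\ne0$, the order of the highest $\partial_0$-derivative of $\psi$ rises by one, and its coefficient stays nonzero.

Remove the groups in turn. We arrive at an equation $\sum_{i\le D}b_i\,\partial_0^i\psi=0$, where $D$ depends only on $R$. The coefficients $b_i\in F'$ are not all zero and do not depend on the solution. Hence the Wronskian of any $D+1$ such functions $\psi$ vanishes. They are therefore linearly dependent over the constants of $\partial_0$, and so over $\mathbb R$ on some interval.

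Given a finite-dimensional space of solutions, we can thus shrink the open set until each scalar component spans a space of dimension at most $D$. The lemma follows with $\nu^*=D\sum_cr_c$. □
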